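\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}_2}
\def\M{\mathbf{M}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\om{\mathbf{\Omega}}
\def\e{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\title[Unions of basic closed sets]{Closed semi-algebraic sets in $\R^n$ can need $2^{n^2/2+O(n)}$ basic closed pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
The semidefinite hierarchy of Lasserre and Emin computes the measure of a union of basic closed semi-algebraic sets, with one unknown measure for each set. We ask how far this number can be reduced by describing the union differently, with polynomials of any degree in the same variables. For every $n\ge3$ we construct a compact semi-algebraic subset of $\R^n$, equal to the closure of its interior, that needs more than $2^{(n-2)(n-3)/2}$ basic closed sets. The bound persists up to null sets of a suitable compactly supported singular measure. Conversely, $2^{n(n+1)/2+3}$ basic closed sets suffice for every closed semi-algebraic subset of $\R^n$. Hence Br\"ocker's invariant $\bar t$ of $\R^n$ is $2^{n^2/2+O(n)}$.

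For the Lebesgue and Gaussian measures we also treat the complement, from which the hierarchy derives its lower bounds. In unrestricted dimension, the complement of a union of $p$ sets with $m$ inequalities each needs $(2-2^{1-m})^p$ pieces in the worst case, up to a factor $O(pm)$.

\noindent{\bf Keywords:} basic closed semi-algebraic sets; Br\"ocker's invariants; fans; moment problem; semidefinite programming

\noindent{\bf MSC:} 14P10 12D15 44A60 90C22

\section{Introduction}

A subset of $\R^n$ is \emph{basic closed} if it has the form $\{x:g_1(x)\ge0,\dots,g_m(x)\ge0\}$ with real polynomials $g_j$. These are the sets that moment relaxations handle directly. Henrion, Lasserre and Savorgnan \cite{HLS} approximated the volume of a compact one by semidefinite programs. Lasserre and Emin \cite{LE} extended the method to unions $\om=\om_1\cup\dots\cup\om_p$, and to any measure $\mu$ that satisfies Carleman's condition. Every closed semi-algebraic set is such a union \cite[\S2.7]{BCR}.

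Their relaxation has two size parameters: the order $d$, and the number $p$ of unknown measures. The effect of $d$ on volume hierarchies has been studied since, see e.g.\ \cite{STL,TLH}. Here we study $p$. It depends on the description of $\om$, so one may hope to make it small by choosing better polynomials. The same hope concerns the lower bounds of \cite{LE}, which come from running the method on the complement. If each $\om_i$ has $m$ inequalities, De Morgan's laws split the complement into $m^p$ pieces.

This leads to an old question of real algebraic geometry. By theorems of Br\"ocker and Scheiderer \cite{Br,Sch}, a basic closed subset of $\R^n$ can be defined by $n(n+1)/2$ inequalities, and this is optimal. Br\"ocker also showed that the number of basic closed sets needed for a closed semi-algebraic subset of $\R^n$ has a finite maximum $\bar t(n)$; see \cite{Br} and Andradas, Br\"ocker and Ruiz \cite[Ch.~IV--VI]{ABR}. Much less is known about its growth. The published upper bounds that we know are at least doubly exponential in $n$. The classical source of lower bounds is a fan of orderings, which has at most $2^n$ elements, and we know of no published lower bound that grows faster than $2^n$.

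\subsection*{Contribution}
\begin{itemize}
\item We prove that for all $n\ge3$,
\begin{equation}\label{main}
2^{(n-2)(n-3)/2}\;<\;\bar t(n)\;<\;2^{n(n+1)/2+3}
\end{equation}
(Theorems \ref{lower} and \ref{upper}). The main point is the lower bound, which is an explicit example. For a suitable singular measure with rational moments, the hierarchy of \cite{LE} needs that many unknown measures to recover the moments on this set, whatever description is used.
\item Let $\mu$ be Lebesgue or Gaussian, and put $\theta=2-2^{1-m}$. The $m^p$ pieces of the complement can always be replaced by $\lceil pm\theta^p\rceil$ pieces. An example in dimension $pm$ needs at least $m\theta^{p-1}$ (Theorem \ref{compl}). So the exponential cost of inclusion--exclusion, which \cite{LE} avoids for upper bounds, returns for lower bounds. It disappears if the unknown measures are coupled differently (Proposition \ref{coupled}).
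\end{itemize}

The example rests on a simple mechanism. It contains a tree of pieces of increasing dimension, in which each piece lies in the closure of all its children. At depth $k$, a parity obstruction prevents a basic subset of $\om$ from containing more than a fraction $2^{1-k}$ of the children of any piece. A \emph{closed} set that misses a piece misses all its descendants. So the fractions multiply.

\begin{rem}
Fans as obstructions to being basic are due to Br\"ocker. Accumulating obstructions along a chain of subvarieties is the idea behind Scheiderer's lower bound $n(n+1)/2$ \cite{Sch}. There the contributions add, and the tree is what makes them multiply. Lemma \ref{count} is the usual inner product argument from communication complexity. Our upper bound uses the Baer--Krull theorem, a connectivity lemma of B\'ar\'any, Shlosman and Sz\H ucs \cite{BSS}, and the pasting technique from the proof of the Br\"ocker--Scheiderer theorem. The combinatorics in Theorem \ref{compl} is that of disjunctions of parities \cite{CS} and intersecting codes \cite{CZ}, and its random parities go back to Razborov \cite{Ra}.
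\end{rem}

These are worst-case results about descriptions in the original variables, exact or up to null sets. They do not exclude savings from auxiliary variables or from approximating $\om$. The upper bound in \eqref{main} comes with no control of degrees. Its role is to show that the example is essentially optimal.

\section{Notation, definitions and preliminary results}

\subsection{The hierarchy and its number of measures}
Let $\mu$ be a finite Borel measure on $\R^n$ whose moments $\z=(z_\alpha)$ are finite and satisfy Carleman's condition
\[
\sum_{k\ge1}\Big(\int x_i^{2k}\,d\mu\Big)^{-1/2k}=\infty,\qquad i=1,\dots,n.
\]
Compactly supported measures and Gaussian measures qualify. For a sequence $\y=(y_\alpha)$ and a polynomial $g=\sum g_\gamma x^\gamma$, let $\M_d(g\,\y)$ be the matrix with entries $\sum_\gamma g_\gamma y_{\alpha+\beta+\gamma}$, $|\alpha|,|\beta|\le d$. Put $\M_d(\y)=\M_d(1\,\y)$.

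Let $\om_i=\{g_{ij}\ge0\ \forall j\}$ and $r_{ij}=\lceil\deg g_{ij}/2\rceil$. The relaxation of \cite{LE} is
\begin{equation}\label{Qd}
\sup_{\y^1,\dots,\y^p}\Big\{\sum_i y^i_0:\ \M_d\Big(\z-\sum_i\y^i\Big)\succeq0,\ \M_d(\y^i)\succeq0,\ \M_{d-r_{ij}}(g_{ij}\,\y^i)\succeq0\Big\}.
\end{equation}
By \cite[\S3]{LE}, as $d\to\infty$ the optimal sums $\sum_i\y^i$ converge entrywise to the moments of $\mu$ restricted to $\bigcup_i\om_i$.

For a semi-algebraic set $\om$, let $N(\om)$ be the least $p\ge1$ such that $\om$ is a union of $p$ basic closed sets. Let $N_\mu(\om)$ be the least $p\ge1$ such that $\om$ differs from such a union by a $\mu$-null set. Then $N_\mu\le N$, and
\[
\bar t(n)=\sup\{N(\om):\ \om\subset\R^n\text{ closed and semi-algebraic}\}.
\]
Restrictions of $\mu$ satisfy Carleman's condition, so they are determined by their moments. Therefore $N_\mu(\om)$ is exactly the least number of unknown measures with which \eqref{Qd} recovers the moments of $\mu$ on $\om$.

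\subsection{Signs near a corner}
We say that a property of $\e=(\e_1,\dots,\e_k)$ holds \emph{for small $\e$} if
\[
\exists\delta_1>0\ \ \forall\e_1\in(0,\delta_1)\ \ \cdots\ \ \exists\delta_k>0\ \ \forall\e_k\in(0,\delta_k):\quad\text{the property holds.}
\]
Thus $\delta_i$ may depend on $\e_1,\dots,\e_{i-1}$. This notion is stable under finite conjunctions and under substitutions $\e_i\mapsto\e_i^a$ with $a>0$. A property and its negation cannot both hold for small $\e$.

Order the exponents $\alpha\in\R^k$ by comparing $\alpha_k$ first, then $\alpha_{k-1}$, and so on. The \emph{dominant term} of a nonzero finite sum $\sum c_\alpha\e^\alpha$ is its nonzero term of least exponent. For small $\e$, the sum has the sign of its dominant term. To see this, factor out the least power of $\e_k$, let $\e_k\to0$, and use induction on $k$.

For $v\in\F^k$ put $v*\e=((-1)^{v_1}\e_1,\dots,(-1)^{v_k}\e_k)$. For a semi-algebraic set $X\subset\R\times\R^k$ and $t\in\R$, define
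\[
X[t]=\{v\in\F^k:\ (t,v*\e)\in X\text{ for small }\e\}.
\]
Every polynomial has a constant sign at $(t,v*\e)$ for small $\e$. Hence $X\mapsto X[t]$ commutes with finite unions, finite intersections and complements.

\begin{lemma}\label{fan}
Let $X\subset\R\times\R^k$ be semi-algebraic.

{\rm(a)} If $X$ is basic closed, there is a linear subspace $L\subset\F^k$ such that, for all but finitely many $t$, the set $X[t]$ is empty or a coset of $L$.

{\rm(b)} If $X\cap([0,1]\times[-1,1]^k)$ has Lebesgue measure zero, then $X[t]=\emptyset$ for all but finitely many $t\in[0,1]$.
\end{lemma}

\begin{proof}
Let $g=\sum_\alpha c_\alpha(t)x^\alpha$ be a nonzero polynomial. Let $\alpha(g)$ be the least exponent whose coefficient is not the zero polynomial. If $t$ is not a root of $c_{\alpha(g)}$, then for small $\e$,
\begin{equation}\label{sgn}
\sign g(t,v*\e)=(-1)^{\alpha(g)\cdot v}\,\sign c_{\alpha(g)}(t)\ne0.
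\end{equation}

(a) Write $X=\{g_j\ge0\ \forall j\}$ and discard zero polynomials. By \eqref{sgn}, for all but finitely many $t$, the set $X[t]$ is the solution set of a system $\alpha(g_j)\cdot v=\beta_j(t)$ over $\F$. The left-hand sides do not depend on $t$. Take for $L$ their common kernel.

(b) A semi-algebraic set of measure zero lies in the zero set of a nonzero polynomial. Apply \eqref{sgn} to this polynomial.
\end{proof}

The subspace $L$ in (a) does not depend on $t$. To exploit this, put
\[
A_k=\{(\xi,v)\in\F^k\times\F^k:\ \xi\cdot v=0\},\qquad |A_k|=2^{2k-1}+2^{k-1}.
\]

\begin{lemma}\label{count}
Let $L\subset\F^k$ be a linear subspace and let $C\subset A_k$. If each fibre $\{v:(\xi,v)\in C\}$ is empty or a coset of $L$, then $|C|\le2^k$.
\end{lemma}

\begin{proof}
If the fibre over $\xi$ is nonempty, then $\xi$ is orthogonal to a coset of $L$, hence to $L$. So $|C|\le|L^\perp|\,|L|=2^k$.
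\end{proof}

\section{Main results}

\subsection{A closed set that needs many pieces}

\begin{theorem}\label{lower}
For every $n\ge3$ there are a compact semi-algebraic set $\om\subset\R^n$, equal to the closure of its interior, and a compactly supported finite Borel measure $\mu$ with rational moments, such that
\[
N(\om)\ \ge\ N_\mu(\om)\ >\ 2^{(n-2)(n-3)/2}.
\]
\end{theorem}

\subsection*{The set}
Put $r=n-2$, and write the points of $\R^n$ as $(s,u,w)\in\R\times\R^r\times\R$.

Choose a polynomial $P\in\mathbb Q[t]$ and pairwise disjoint closed intervals $I_\xi\subset[0,1]$, one for each $\xi\in\F^1\sqcup\dots\sqcup\F^r$, such that $P$ maps each $I_\xi$ homeomorphically onto $[0,1]$. For instance, take the Chebyshev polynomial of degree $2^{r+2}$, rescaled to map $[0,1]$ onto itself, and use every second interval of monotonicity. Let $b_\xi:[0,1]\to I_\xi$ be the inverse of $P|_{I_\xi}$, and let $P^{\circ j}$ be the $j$-th iterate of $P$.

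A \emph{word} of length $k$, $0\le k\le r$, is a sequence
\[
\omega=\big((\xi^1,v^1),\dots,(\xi^k,v^k)\big),\qquad(\xi^j,v^j)\in\F^j\times\F^j.
\]
It is \emph{admissible} if $(\xi^j,v^j)\in A_j$ for all $j$. We write $\omega(\xi,v)$ for $\omega$ followed by the letter $(\xi,v)$.

For $s\in[0,1]$, put $\eta^\omega_0(s)=s$ and $\eta^\omega_j(s)=b_{\xi^j}(\eta^\omega_{j-1}(s))$. For $u\in[0,1]^k$, define
\begin{align}
\psi_\omega(s,u)&=\sum_{j=1}^k u_j\Big(\eta^\omega_j(s)+\sum_{i=1}^j(-1)^{v^j_i}\,u_i^{1/2^j}\Big),\label{psi}\\
\gamma_\omega(s,u)&=\big(s,\ u_1,\dots,u_k,0,\dots,0,\ \psi_\omega(s,u)\big)\in\R^n.\nonumber
\end{align}
The set is
\begin{equation}\label{theset}
\om=\bigcup_{\substack{\omega\text{ admissible}\\ \text{of length }r}}
\big\{(s,u,w):\ (s,u)\in[0,1]^{1+r},\ |w-\psi_\omega(s,u)|\le u_r^3\big\}.
\end{equation}
The functions $\psi_\omega$ are continuous and semi-algebraic. So each set in this union is compact and semi-algebraic, and it is the closure of the open set given by the corresponding strict inequalities. Thus $\om$ is compact, semi-algebraic, and the closure of its interior.

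\subsection*{The measure}
Let $1\le k\le r$, let $q=2^k$, and let $\omega$ be a word of length $k-1$. Define a polynomial map $\Phi_\omega:\R\times\R^k\to\R^n$ by
\begin{align*}
\Phi_\omega(t,x)&=\big(P^{\circ k}(t),\ x_1^q,\dots,x_k^q,0,\dots,0,\ W_\omega(t,x)\big),\\
W_\omega(t,x)&=\sum_{j=1}^{k-1}x_j^q\Big(P^{\circ(k-j)}(t)+\sum_{i=1}^j(-1)^{v^j_i}x_i^{2^{k-j}}\Big)+x_k^q\,(t+x_1+\dots+x_k).
\end{align*}
Let $\mu$ be the sum, over all such $k$ and $\omega$, of the images under $\Phi_\omega$ of Lebesgue measure on $[0,1]\times[-1,1]^k$. This measure is finite, compactly supported and singular. Its moments are integrals of polynomials with rational coefficients over these boxes, so they are rational.

The single map $\Phi_\omega$ parametrizes all one-letter extensions of $\omega$. Indeed, let $\xi,v\in\F^k$ and put
\[
t_{\omega,\xi}(s)=b_\xi(\eta^\omega_{k-1}(s)).
\]
Then $P^{\circ(k-j)}(t_{\omega,\xi}(s))=\eta_j^\omega(s)$ for $0\le j<k$. Since $q$ and the exponents $2^{k-j}$, $j<k$, are even, comparison with \eqref{psi} gives
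\begin{equation}\label{chart}
\Phi_\omega\big(t_{\omega,\xi}(s),\,v*\e\big)=\gamma_{\omega(\xi,v)}\big(s,(\e_1^q,\dots,\e_k^q)\big),\qquad \e\in[0,1]^k.
\end{equation}

\begin{proof}[Proof of Theorem \ref{lower}]
Given $s\in[0,1]$, say that a set $X\subset\R^n$ \emph{holds} a word $\omega$ if $\gamma_\omega(s,u)\in X$ for small $u$. For the empty word this means $(s,0,\dots,0)\in X$. Steps 1 and 2 are valid for every $s$.

\smallskip
\emph{Step 1: $\om$ holds a word if and only if it is admissible.}
Let $\omega$ have length $k$. If $\tilde\omega$ has length $r$ and $\omega'$ is its prefix of length $k$, then
\begin{equation}\label{prefix}
\psi_{\tilde\omega}(s,u_1,\dots,u_k,0,\dots,0)=\psi_{\omega'}(s,u_1,\dots,u_k).
\end{equation}
An admissible word extends to an admissible word of length $r$ by appending zero letters. By \eqref{prefix}, $\om$ holds it.

Now suppose that $\omega$ is not admissible. Let $\tilde\omega$ be admissible of length $r$. Its prefix $\omega'$ differs from $\omega$. The monomials $u_j$ and $u_ju_i^{1/2^j}$, $i\le j\le k$, are pairwise distinct. Their coefficients in \eqref{psi} determine the word, because $\eta_j^\omega(s)\in I_{\xi^j}$ and the intervals are disjoint. Hence
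\[
D(u)=\psi_\omega(s,u)-\psi_{\omega'}(s,u)
\]
is a nonzero sum of monomials.

If $k<r$, the $u_r$-coordinate of $\gamma_\omega(s,u)$ is $0$, and $D(u)\ne0$ for small $u$. If $k=r$, all exponents of $u_r$ in $D$ are less than $3$. Then $D+u_r^3$ and $D-u_r^3$ have the same dominant term, so $|D(u)|>u_r^3$ for small $u$. In both cases, for small $u$, the point $\gamma_\omega(s,u)$ lies outside the member of \eqref{theset} indexed by $\tilde\omega$. There are finitely many $\tilde\omega$, so $\om$ does not hold $\omega$.

\smallskip
\emph{Step 2: a closed set that holds a word holds its prefixes.}
If $\omega'$ is $\omega$ without its last letter, then $\gamma_\omega(s,u)\to\gamma_{\omega'}(s,u_1,\dots,u_{k-1})$ as $u_k\to0$. In the definition of ``for small $u$'', the variable $u_k$ is quantified last, and the claim follows.

\smallskip
\emph{Step 3: the choice of $s$.}
Let $U=\om_1\cup\dots\cup\om_p$, where the $\om_i$ are basic closed, and suppose that $\mu(\om\triangle U)=0$. Each $\Phi_\omega^{-1}(\om_i)$ is basic closed. Each $\Phi_\omega^{-1}(\om\triangle U)$ is semi-algebraic and meets the box $[0,1]\times[-1,1]^k$ in a null set.

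Apply Lemma \ref{fan} to all these sets, and let $E$ be the finite set of all exceptional values of $t$. Fix
\[
s\in[0,1]\setminus\bigcup_{k=1}^rP^{\circ k}(E).
\]
Then no $t_{\omega,\xi}(s)$ belongs to $E$. By \eqref{chart}, for every semi-algebraic $X\subset\R^n$,
\begin{equation}\label{holds}
X\text{ holds }\omega(\xi,v)\iff v\in\Phi_\omega^{-1}(X)\,[t_{\omega,\xi}(s)].
\end{equation}
By Lemma \ref{fan}(b), the sets $U$ and $\om$ hold the same nonempty words. Also, $U$ holds such a word exactly when some $\om_i$ does. By Step 1, a nonempty word is therefore admissible if and only if some $\om_i$ holds it.

\smallskip
\emph{Step 4: counting.}
Fix $i$ and a word $\omega$ of length $k-1$. Let $C$ be the set of letters $(\xi,v)$ such that $\om_i$ holds $\omega(\xi,v)$. By Step 3, $C\subset A_k$. By \eqref{holds} and Lemma \ref{fan}(a), the nonempty fibres of $C$ are cosets of one subspace. So $|C|\le2^k$ by Lemma \ref{count}.

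Let $c_k$ be the number of words of length $k$ that $\om_i$ holds. Since $\om_i$ is closed, Step 2 now gives $c_k\le2^kc_{k-1}$. As $c_0\le1$, we get $c_r\le\prod_{k=1}^r2^k$. Each of the $\prod_{k=1}^r|A_k|$ admissible words of length $r$ is held by some $\om_i$. Hence
\[
p\ \ge\ \prod_{k=1}^r\frac{|A_k|}{2^k}\ >\ \prod_{k=1}^r2^{k-1}\ =\ 2^{(n-2)(n-3)/2}.\qedhere
\]
\end{proof}

\subsection{A matching upper bound}

\begin{theorem}\label{upper}
Every closed semi-algebraic set $S\subset\R^n$ of dimension at most $k$ satisfies
\[
N(S)\ \le\ \prod_{j=1}^k(2^j+j)\ <\ 2^{k(k+1)/2+3}.
\]
\end{theorem}

The proof is an induction on the dimension. Lemma \ref{generic} describes $S$ away from a smaller algebraic set, and Lemma \ref{paste} deals with that set. We begin with a topological statement.

Let $\Delta=\{c\in\R^T:c\ge0,\ \sum_lc_l=1\}$. For $1\le m\le T$, let $Y_m$ be the space of $m$-tuples of points of $\Delta$ with pairwise disjoint supports. It is nonempty and $(T-m-1)$-connected; see \cite[Lemma 1]{BSS} and \cite[\S3]{BZ}.

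\begin{lemma}\label{colour}
Let $Q$ be a compact polyhedron of dimension at most $k$. Let $(F_\sigma)$ be a finite family of closed subsets of $Q$, with no point in more than $M\ge1$ of them. Put $T=M+k$. Then there are compact sets $F_{\sigma,l}$ such that $F_\sigma=\bigcup_{l=1}^TF_{\sigma,l}$, and $F_{\sigma,l}\cap F_{\tau,l}=\emptyset$ whenever $\sigma\ne\tau$.
\end{lemma}

\begin{proof}
Triangulate $Q$, and let $G_\sigma$ be the union of the closed simplices that meet $F_\sigma$. By compactness, if the triangulation is fine enough, no point lies in more than $M$ of the $G_\sigma$.

We construct continuous maps $c_\sigma:G_\sigma\to\Delta$ such that $c_\sigma(x)$ and $c_\tau(x)$ have disjoint supports whenever $\sigma\ne\tau$ and $x\in G_\sigma\cap G_\tau$. We proceed skeleton by skeleton. Let $e$ be a simplex of dimension $j\le k$ that lies in exactly $m\ge1$ of the $G_\sigma$. The corresponding maps are already defined on $\partial e$, where they form a map $\partial e\to Y_m$. Since $T-m-1\ge k-1\ge j-1$, this map extends to $e$. The relative interior of $e$ meets no other $G_\sigma$, so the required property is preserved.

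Finally, let $F_{\sigma,l}$ be the set of $x\in F_\sigma$ at which the $l$-th coordinate of $c_\sigma(x)$ is at least $1/T$.
\end{proof}

\begin{lemma}\label{generic}
Let $k\ge1$, let $V\subset\R^n$ be an algebraic set of dimension at most $k$, and let $S\subset V$ be semi-algebraic. There is an algebraic set $Z\subset V$ of dimension less than $k$ such that $S\cup Z$ is a union of $T=2^k+k$ basic closed sets.
\end{lemma}

\begin{proof}
First let $V$ be irreducible of dimension $k$, with function field $K$. We shall find polynomials $g_{lj}$ such that, outside a proper algebraic subset of $V$,
\begin{equation}\label{gen}
x\in S\iff\exists\,l\le T\ \ \forall j:\ g_{lj}(x)\ge0.
\end{equation}
Outside a proper algebraic subset, $S$ is given by a condition
\[
(\sign f_1,\dots,\sign f_m)\in\Sigma,
\]
where $\Sigma\subset\{\pm1\}^m$ and the polynomials $f_j$ are nonzero in $K$. Let $\mathcal X$ be the compact space of orderings of $K$. Let $\mathcal X_\sigma$ be the clopen set of orderings in which the $f_j$ have signs $\sigma$.

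\smallskip
\emph{Step 1: real places.}
For $\alpha\in\mathcal X$, let $\mathcal O_\alpha$ be the set of elements of $K$ that lie between two real numbers in the ordering $\alpha$. This is a valuation ring with residue field $\R$. Let $\lambda_\alpha:\mathcal O_\alpha\to\R$ be the residue map, and put $H=\bigcap_\alpha\mathcal O_\alpha$. For $h\in H$, the function $\alpha\mapsto\lambda_\alpha(h)$ is continuous. If $\lambda_\alpha(h)\ne0$, then $h$ has the sign of $\lambda_\alpha(h)$ in $\alpha$.

At most $2^k$ orderings can have the same restriction $\lambda_\alpha|_H$. Indeed, $1/(1+f^2)\in H$ for all $f\in K$, and $f\in\mathcal O_\alpha$ if and only if $\lambda_\alpha(1/(1+f^2))\ne0$. So the restriction determines $\mathcal O_\alpha$. By the Baer--Krull theorem \cite[\S10.1]{BCR}, a valuation ring with residue field $\R$ and value group $\Gamma$ is convex for exactly $|\mathrm{Hom}(\Gamma,\{\pm1\})|$ orderings. Elements with rationally independent values are algebraically independent over $\R$. Thus $\Gamma$ is torsion-free of rational rank at most $k$, and $|\Gamma/2\Gamma|\le2^k$.

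\smallskip
\emph{Step 2: reduction to a polyhedron.}
Put $M=2^k$, and take distinct $\sigma_0,\dots,\sigma_M\in\Sigma$. By Step 1, the closed sets
\[
\Big\{(\alpha_0,\dots,\alpha_M)\in\prod_i\mathcal X_{\sigma_i}:\ \lambda_{\alpha_0}(h)=\dots=\lambda_{\alpha_M}(h)\Big\},\qquad h\in H,
\]
have empty intersection. By compactness, finitely many of them do. Collecting these elements $h$ over all choices of the $\sigma_i$, we obtain a tuple $\mathbf h\in H^\nu$ such that no point lies in more than $M$ of the compact sets
\[
F_\sigma=\{\lambda_\alpha(\mathbf h):\alpha\in\mathcal X_\sigma\}\subset\R^\nu,\qquad\sigma\in\Sigma.
\]

Every point $\lambda_\alpha(\mathbf h)$, $\alpha\in\mathcal X$, satisfies all real polynomial relations among the entries of $\mathbf h$. These relations define an algebraic set of dimension at most $k$. Let $Q$ be its intersection with a closed ball that contains all the points $\lambda_\alpha(\mathbf h)$. The set $Q$ can be triangulated \cite[\S9.2]{BCR}, so Lemma \ref{colour} provides sets $F_{\sigma,l}$, $l\le T$.

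\smallskip
\emph{Step 3: the inequalities.}
Fix $l$. Choose pairwise disjoint compact neighbourhoods $U_\sigma$ of the sets $F_{\sigma,l}$ in $Q$, $\sigma\in\Sigma$. By the Weierstrass theorem there are real polynomials $a_0,\dots,a_m$ on $\R^\nu$ such that
\begin{itemize}
\item $a_0>0$ on $\bigcup_\sigma F_{\sigma,l}$, and $a_0<0$ on $Q\setminus\bigcup_\sigma U_\sigma$;
\item $(\sign a_1,\dots,\sign a_m)=\sigma$ on $U_\sigma$.
\end{itemize}
Put $g_{l0}=a_0(\mathbf h)$, and $g_{lj}=a_j(\mathbf h)f_j$ for $j\ge1$.

If $\alpha\in\mathcal X_\sigma$ with $\sigma\in\Sigma$, then $\lambda_\alpha(\mathbf h)\in F_{\sigma,l}$ for some $l$. For this $l$, all $g_{lj}$ are positive in $\alpha$. Conversely, suppose that for some $l$ all $g_{lj}$ are positive in an ordering $\alpha$. Then $a_0(\lambda_\alpha(\mathbf h))\ge0$, so $\lambda_\alpha(\mathbf h)\in U_\sigma$ for some $\sigma\in\Sigma$. The remaining inequalities then give $\alpha\in\mathcal X_\sigma$.

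If some $g_{lj}$ is zero in $K$, replace it by $-1$. After multiplication by nonzero squares, all $g_{lj}$ are polynomials. Neither change affects the equivalence just proved.

Let $x$ be a nonsingular point of $V$ at which no $f_j$ or $g_{lj}$ vanishes. Some ordering of $K$ gives these polynomials the signs they have at $x$: expand them in local parameters at $x$, and order power series by their lexicographically lowest term. Hence \eqref{gen} holds at $x$.

\smallskip
\emph{Step 4: general $V$.}
Let $V_a$ run over the irreducible components of dimension $k$. If there are none, take $Z=V$. Otherwise each $V_a$ has polynomials $g^a_{lj}$ that satisfy \eqref{gen} outside a proper algebraic subset $Z_a$. We pad the lists with the constant $1$ so that they have equal lengths.

Choose a polynomial $e_a$ that vanishes on all other components of $V$, but not identically on $V_a$. Let $Z$ be the union of the sets $Z_a$, the sets $V_a\cap\{e_a=0\}$, and the components of dimension less than $k$. Then $\dim Z<k$. Writing $Z=\{\zeta=0\}$ with a polynomial $\zeta$, we obtain
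\[
S\cup Z=\bigcup_{l=1}^T\Big\{x\in V:\ \zeta^2\sum_ae_a^2\,g^a_{lj}\ge0\ \ \forall j\Big\}.
\]
The sets on the right are basic closed, because $V$ is.
\end{proof}

\begin{lemma}\label{paste}
Let $S\subset\R^n$ be closed and semi-algebraic, and let $Z$ be algebraic. Suppose that $S\cap Z=C_1\cup\dots\cup C_q$, where $q\ge1$ and the $C_i$ are basic closed. Then there are basic closed sets $C'_i$ with $C_i'\cap Z=C_i$ and $S\subset C_1'\cup\dots\cup C_q'$.
\end{lemma}

\begin{proof}
Write $Z=\{\zeta=0\}$ and $C_i=\{g_{ij}\ge0\ \forall j\}$. Put
\[
\varphi_i=\max\big(0,\max_j(-g_{ij})\big),\qquad S_i=\{x\in S:\varphi_i(x)=\min_l\varphi_l(x)\}.
\]
The closed semi-algebraic sets $S_i$ cover $S$, and $\varphi_i$ vanishes on $S_i\cap Z$.

By \L ojasiewicz's theorem, some power $\varphi_i^a$ equals $\zeta^2$ times a continuous semi-algebraic function on $S_i$. Since $S_i$ is closed, this function has polynomial growth; see \cite[\S2.6]{BCR} for both facts. Multiplying by $\varphi_i$ if necessary, we may take $a$ odd. Thus
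\[
\varphi_i^a\le c\,(1+\|x\|^2)^b\,\zeta^2\quad\text{on }S_i
\]
for some $c>0$ and some integer $b\ge0$. The set
\[
C_i'=\{x:\ g_{ij}^a+c\,(1+\|x\|^2)^b\zeta^2\ge0\ \ \forall j\}
\]
contains $S_i$ and meets $Z$ exactly in $C_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
A finite set, possibly empty, is basic closed. This settles $k=0$.

For $k\ge1$, apply Lemma \ref{generic} with $V$ the Zariski closure of $S$. This gives $S\cup Z=D_1\cup\dots\cup D_T$, where the $D_l$ are basic closed, $T=2^k+k$ and $\dim Z<k$. By induction, $S\cap Z$ is a union of $q\le\prod_{j=1}^{k-1}(2^j+j)$ basic closed sets. With the sets $C_i'$ of Lemma \ref{paste},
\[
\bigcup_{l,i}(D_l\cap C_i')=(S\cup Z)\cap\bigcup_iC_i'=S.
\]
So $N(S)\le Tq$. Finally, $\prod_{j\ge1}(1+j2^{-j})\le\exp\big(\sum_{j\ge1}j2^{-j}\big)=e^2<8$.
\end{proof}

Theorems \ref{lower} and \ref{upper} together prove \eqref{main}.

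\begin{rem}
For large $n$, the measure in Theorem \ref{lower} cannot be absolutely continuous. For such a measure, the set $Z$ of Lemma \ref{generic} with $V=\R^n$ is null, and the induction stops after one step. The exponent $n^2/2$ concerns exact descriptions, and measures that charge sets of lower dimension.
\end{rem}

\subsection{The complement, for the Lebesgue and Gaussian measures}
In this subsection, $\mu$ is either Lebesgue measure on $[-1,1]^n$ or a nondegenerate Gaussian measure. In the first case, intersecting a set with the box changes it by a $\mu$-null set, so we omit the inequalities of the box. Let
\begin{equation}\label{pm}
\om=\bigcup_{i=1}^p\{x:\ g_{i1}(x)\ge0,\dots,g_{im}(x)\ge0\},\qquad\theta=2-2^{1-m},
\end{equation}
where the $g_{ij}$ are nonzero polynomials.

\begin{theorem}\label{compl}
{\rm(i)} For every $\om$ as in \eqref{pm}, $N_\mu(\R^n\setminus\om)\le\lceil pm\theta^p\rceil$. Each piece can be defined by $p$ inequalities of degree at most $m\max\deg g_{ij}$.

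{\rm(ii)} Let $n=pm$, and let the $g_{ij}$ be the coordinate functions. Then
\[
N_\mu(\R^n\setminus\om)\ge m\theta^{p-1}.
\]

{\rm(iii)} Let $\om$ be as in {\rm(ii)}. Suppose that $1_\om=\sum_lc_l1_{K_l}$ holds $\mu$-almost everywhere, with finitely many real numbers $c_l$ and arbitrary basic closed sets $K_l$. Then $\sum_l|c_l|\ge\theta^p-1$.
\end{theorem}

\begin{proof}
Put $G_p=(\F^m\setminus\{0\})^p$. If one of $\ell,v\in\F^m\setminus\{0\}$ is fixed and the other is uniformly random, then $\ell\cdot v=1$ with probability $2^{m-1}/(2^m-1)=1/\theta$.

(i) The zeros of the $g_{ij}$ form a null set. Outside it, write $\sign g_{ij}(x)=(-1)^{v_{ij}}$. Then $x\notin\om$ if and only if $v=(v_1,\dots,v_p)\in G_p$. For $\ell\in G_p$, let
\[
C_\ell=\Big\{x:\ \prod_{j:\,\ell_{ij}=1}g_{ij}(x)\le0,\quad i=1,\dots,p\Big\}.
\]
Outside the null set, $x\in C_\ell$ if and only if $\ell_i\cdot v_i=1$ for all $i$. This condition forces $v\in G_p$.

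Draw $q=\lceil pm\theta^p\rceil$ independent uniform elements $\ell$ of $G_p$. The expected number of $v\in G_p$ that satisfy none of the $q$ systems is at most $2^{pm}\exp(-q\theta^{-p})<1$. So some choice covers $G_p$.

(ii) For semi-algebraic $X\subset\R^n$, put $[X]=(\R\times X)[t]\subset\F^n$, which does not depend on $t$. By Lemma \ref{fan}, $[X]$ is unchanged when $X$ is altered by a semi-algebraic $\mu$-null set. It is empty or an affine subspace when $X$ is basic closed. Moreover $[\R^n\setminus\om]=G_p$. So $N_\mu(\R^n\setminus\om)\ge a_p$, where $a_p$ is the least number of affine subspaces with union $G_p$.

An affine subspace contained in $G_p$ projects, in each block, onto an affine subspace that misses $0$. It can therefore be enlarged to a set
\[
\{v:\ell_i\cdot v_i=1,\ i=1,\dots,p\}\subset G_p.
\]
Take an optimal cover by sets of this form. Fewer than $m$ linear forms on $\F^m$ have a common nonzero root, so $a_1\ge m$. Now let $p\ge2$. For each $v_p\ne0$, the members with $\ell_p\cdot v_p=1$ induce a cover of $G_{p-1}$, so there are at least $a_{p-1}$ of them. Averaging over $v_p$ gives $a_p/\theta\ge a_{p-1}$.

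(iii) Each pattern of membership in $\om,K_1,K_2,\dots$ that violates the identity defines a null semi-algebraic set $X$, and then $[X]=\emptyset$. Hence
\[
1_{G_p}=1-\sum_lc_l1_{[K_l]}\quad\text{on }\F^n.
\]
For $f=\sum_\xi\hat f(\xi)(-1)^{\xi\cdot v}$, put $\|f\|=\sum_\xi|\hat f(\xi)|$. The indicator of an affine subspace has norm $1$. The indicator of $\F^m\setminus\{0\}$ has norm $(1-2^{-m})+(2^m-1)2^{-m}=\theta$. The norm is multiplicative on tensor products. So $\theta^p=\|1_{G_p}\|\le1+\sum_l|c_l|$.
\end{proof}

Part (iii) supports the argument made in \cite{LE} against inclusion--exclusion. For $m\ge2$, a formula with coefficients $\pm1$ can need exponentially many terms, even if it may use basic closed sets other than the intersections of the $\om_i$. Part (ii) shows that the direct method meets the same cost on the complement.

\section{A coupled relaxation and discussion}

The obstruction in Theorem \ref{compl}(ii) comes from writing the complement as a union. One can avoid it by treating the complement as an intersection of $p$ unions, and decomposing a single measure in $p$ ways. For $\om$ as in \eqref{pm} and $d\ge\max r_{ij}$, let
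\[
\begin{array}{rl}
\kappa_d=\displaystyle\sup_{\y,\,\y^{ij}}\ \big\{\,y_0:&\M_d(\z-\y)\succeq0,\qquad\y=\sum_{j=1}^m\y^{ij}\quad\forall i,\\[1mm]
&\M_d(\y^{ij})\succeq0,\qquad\M_{d-r_{ij}}(-g_{ij}\,\y^{ij})\succeq0\quad\forall i,j\,\big\}.
\end{array}
\]
This program has $pm+1$ unknown sequences.

\begin{prop}\label{coupled}
Suppose that $\mu$ satisfies Carleman's condition and that $\mu(\{g_{ij}=0\})=0$ for all $i,j$. Then $z_0-\kappa_d$ is nondecreasing in $d$ and converges to $\mu(\om)$.
\end{prop}

\begin{proof}
We follow the compactness argument of \cite{LE}. Truncating a feasible point shows that $\kappa_d$ is nonincreasing. Restrict $\mu$ to $\R^n\setminus\om$, and for each $i$ split this restriction according to the first $j$ with $g_{ij}<0$. The moments of these measures are feasible, so $\kappa_d\ge\mu(\R^n\setminus\om)$.

At a feasible point, the moment matrices of $\y$, $\y^{ij}$ and $\z-\y$ lie between $0$ and $\M_d(\z)$. Their $(\alpha,\beta)$ entries are therefore at most $(z_{2\alpha}z_{2\beta})^{1/2}$ in absolute value. So optimal solutions exist, and a subsequence of them converges entrywise. The limits satisfy the constraints of every order, and their even moments are at most those of $\mu$.

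A sequence that has positive semidefinite moment matrices and satisfies Carleman's condition has a unique representing measure. If its localizing matrices for a polynomial $g$ are also positive semidefinite, that measure is supported in $\{g\ge0\}$ \cite{La}.

Thus the limits of $\y$, $\y^{ij}$ and $\z-\y$ are the moments of measures $\phi$, $\phi_{ij}$ and $\phi'$, with $\phi_{ij}$ supported in $\{g_{ij}\le0\}$. By uniqueness, $\phi+\phi'=\mu$ and $\phi=\sum_j\phi_{ij}$ for each $i$. So $\phi\le\mu$, and $\phi$ is concentrated on $\bigcap_i\bigcup_j\{g_{ij}\le0\}$. This set differs from $\R^n\setminus\om$ by a $\mu$-null set. Hence $\lim\kappa_d=\phi(\R^n)\le\mu(\R^n\setminus\om)$.
\end{proof}

To illustrate the sizes, take $p=m=10$. De Morgan's laws give $10^{10}$ pieces for the complement. Theorem \ref{compl} reduces this to at most $102\,400$, and shows that more than $5\,000$ can be necessary. The coupled relaxation uses $101$ sequences. We make no claim about the relative accuracy of these relaxations at a given order $d$.

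\section*{Conclusion}

A better description of the set cannot, in general, make the hierarchy of \cite{LE} small. Over all closed semi-algebraic subsets of $\R^n$ and all measures that satisfy Carleman's condition, the worst-case number of unknown measures is $2^{n^2/2+O(n)}$, and so is Br\"ocker's invariant $\bar t(n)$. For the Lebesgue and Gaussian measures in unrestricted dimension, the complement can need exponentially many measures in $p$, unless the relaxation itself is changed. We have not determined the linear term of $\log_2\bar t(n)$, and a factor of order $p$ separates the bounds in Theorem \ref{compl}(i) and (ii).

\end{document}
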